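# THE LINEARITY CONDITION BEYOND ELLIPTICITY: SKEW-ELLIPTICAL AND ISOPARAMETRIC DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linearity condition of inverse regression forces ellipticity if it is required at every subspace, but skew-elliptical predictors satisfy it at the subspaces that contain their skewness directions. We find all predictor densities with an exponential moment that satisfy it on a given family of subspaces. The family is assumed to be irreducible, with a union that lies in no algebraic hypersurface. The densities are exactly the functions of finitely many polynomials determined by the family. For subspaces of dimension at most three, they are constant on the leaves of an isoparametric foliation. In particular, an asymmetric predictor that is linear on such a family of planes is generalized skew-elliptical, except in dimensions 5, 8, 14 and 26. We also give a sharp bound on the dimension of the set of subspaces at which linearity holds with a non-spherical reduced predictor, and classify the cases of equality. If constant conditional variance is also required on the family, only generalized skew-normal distributions remain.

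*Key words and phrases:* Central subspace, isoparametric submanifold, linearity condition, skew-elliptical distribution, sufficient dimension reduction.

## 1. Introduction

Let $Y$ be a response and $X$ a $p$-dimensional predictor. Sufficient dimension reduction seeks a $p\times K$ matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^\tau X. \tag{1.1}$$

The smallest column space of such a matrix is the central subspace. Fix a vector $\mu$ and a positive definite matrix $\Sigma$. Put $Z=\Sigma^{-1/2}(X-\mu)$ and $S=\mathrm{span}(\Sigma^{1/2}B)$, and let $P_S$ be the orthogonal projection onto $S$.

Least squares (Li and Duan (1989)) and sliced inverse regression (Li (1991)) are built from the simple covariances $E\{m(Y)Z\}$. These lie in $S$, for all bounded $m$ and all responses obeying (1.1), if and only if

$$E(Z\mid P_SZ)=P_SZ. \tag{1.2}$$

Second-order methods (Cook and Weisberg (1991); Li (1992)) also use

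$$\mathrm{var}(Z\mid P_SZ)=I_p-P_S. \tag{1.3}$$

When $\mu$ and $\Sigma$ are the mean and covariance of $X$, we call $Z$ standardized. Then (1.2) and (1.3) are the usual linearity and constant variance conditions.

Eaton (1986) proved that (1.2) holds at every line only if $Z$ is spherical. A spherical $Z$ that obeys (1.3) is normal (Kelker (1970)). Since $S$ is unknown, the two conditions are commonly equated with ellipticity and normality. Later work has mostly justified them approximately (Hall and Li (1993)) or changed the estimator (Li and Dong (2009); Ma and Zhu (2012); Luo and Guo (2023); Tian (2026)).

Guan, Xie and Zhu (2017) asked how far ellipticity can fail while the simple covariance stays valid. Their generalized Stein's Lemma gives an answer within the skew-elliptical class: the skewness must point into the central subspace. Thus a smaller family of candidate subspaces admits a larger class of predictors. This leaves open which predictors a given family admits, and whether skew-elliptical distributions are special among them. We know of no general answer in the literature.

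We answer both questions for densities with an exponential moment. Theorem 1 gives the exact class of predictors for every irreducible family whose union lies in no algebraic hypersurface. Theorem 2 makes the class explicit for $K\le3$. Theorem 3 shows that skew-elliptical distributions are extremal, and that the only other extremal distributions come from the isoparametric submanifolds of differential geometry. Theorem 4 treats second-order methods.

The main step is to show that the polynomials whose gradients preserve every subspace of the family are closed under the Laplacian. This fails for a single subspace. The proof adapts the focal point idea from the theory of transnormal maps (Wang (1987); Alexandrino (2004)). The passage from this closure to finite generation follows Lytchak and Radeschi (2018) and Mendes and Radeschi (2020). The classification of isoparametric submanifolds is quoted from the literature.

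Section 2 defines the families and the distributions. Section 3 states the results, and Section 4 gives examples and counterexamples. Section 5 concludes. The proofs are in the Appendix.

## 2. Families of Subspaces and Isoparametric Distributions

Throughout, $Z$ has a density $f$, and $1\le K<p$. Unless stated otherwise,

$$E\exp(\epsilon|Z|)<\infty\quad\text{for some }\epsilon>0. \tag{2.1}$$

**Definition 1** (Rich and irreducible families). A family $\mathcal S$ of subspaces is *rich* if no nonzero polynomial vanishes on its union. A family of $K$-dimensional subspaces is *irreducible* if, whenever a product of two polynomials in the entries of $P_S$ vanishes on $\mathcal S$, one of the factors does.

A family is rich if its union has positive Lebesgue measure. Richness is also the condition in the sharp Cramér–Wold theorem of Cuesta-Albertos, Fraiman and Ransford (2007). A family parametrized analytically by a connected manifold is irreducible.

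By the Hilbert basis theorem, every family is a finite union of irreducible ones. Hence every rich family has an irreducible rich subfamily.

**Definition 2** (Adapted polynomials). Let $\mathcal A=\mathcal A(\mathcal S)$ be the set of real polynomials $F$ such that $\nabla F(z)\in S$ whenever $z\in S\in\mathcal S$. Write

$$H_z=\{\nabla F(z):F\in\mathcal A\},\qquad r=\max_z\dim H_z .$$

The set $\mathcal A$ is a graded algebra that contains $|z|^2$. If $\mathcal S$ is a rich family of $K$-dimensional subspaces, then $r\le K$. Indeed, the Gram determinant of any $K+1$ of the gradients vanishes on the union of $\mathcal S$, and so everywhere.

**Definition 3** (Isoparametric distribution). Let $\mathcal M$ be a compact connected submanifold, of positive dimension, of a sphere centered at the origin of $R^p$. A normal field is *parallel* if its derivatives along $\mathcal M$ are tangent to $\mathcal M$. The manifold is *isoparametric* if parallel fields span its normal bundle in $R^p$, and the shape operator of each parallel field has constant eigenvalues. Its *rank* is its codimension in $R^p$.

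Terng (1985) proved that the parallel sets $\{x+\nu(x):x\in\mathcal M\}$, with $\nu$ a parallel field, then partition $R^p$. They are the level sets of a polynomial map $\pi$, of which $\mathcal M$ is a regular level. See also Palais and Terng (1988, Chapter 6). If $\mathcal M$ lies in a proper affine subspace, $\pi$ includes the coordinates orthogonal to it.

We call $f$ *isoparametric of rank $r$* if $f=h\circ\pi$ almost everywhere, for a measurable $h$ and some such $\mathcal M$ of rank $r$.

The known cases are as follows.

(1) Rank one gives the spherical densities.

(2) Rank two gives the densities

$$f(z)=h\{|z|^2,F(z)\}, \tag{2.2}$$

where $F$ is the Cartan–Münzner polynomial of $\mathcal M$. It is homogeneous of degree 1, 2, 3, 4 or 6 (Münzner (1980, 1981)). Up to rotation and a constant factor, the possibilities are these.

| Degree | Dimension $p$ | Polynomial $F$ |
|---|---|---|
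| 1 | $p\ge3$ | $c^\tau z$ |
| 2 | $p\ge4$ | $z^\tau(2P_W-I_p)z$ for a subspace $W$ |
| 3 | 5, 8, 14, 26 | $\mathrm{tr}(z^3)$ on traceless Hermitian $3\times3$ matrices over the reals, complex numbers, quaternions or octonions (Cartan (1939)) |
| 4 | certain even $p$ | the Clifford quartics of Ferus, Karcher and Münzner (1981), and two further examples (Chi (2020)) |
| 6 | 8, 14 | sextics; the dimensions are due to Abresch (1983) |

(3) In higher rank, the partition is a product of indecomposable partitions and possibly a partition into points (Terng (1985)). An indecomposable factor of rank at least three consists of the orbits of the isotropy representation of a symmetric space (Thorbergsson (1991)).

(4) The product of points in $R^q$ with spheres in $R^{p-q}$, where $q\le p-2$, gives

$$f(z)=h(|z|^2,C^\tau z),\qquad C\in R^{p\times q},\quad \mathrm{rank}(C)=q. \tag{2.3}$$

We call (2.3) *generalized skew-elliptical with $q$ directions*. The skew-elliptical densities of Guan, Xie and Zhu (2017) have this form.

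## 3. Characterization of the Predictor Distribution

### 3.1. The linearity condition on a family of subspaces

**Theorem 1.** *Let $\mathcal S$ be an irreducible rich family of $K$-dimensional subspaces. Then $\mathcal A(\mathcal S)$ is generated by finitely many homogeneous polynomials $\rho=(\rho_1,\dots,\rho_s)$, with $\rho_1=|z|^2$, and the Jacobian of $\rho$ has rank at most $K$. Under (2.1), the following are equivalent.*

*(a) Condition (1.2) holds at every $S\in\mathcal S$.*

*(b) $f(z)=h\{\rho(z)\}$ almost everywhere, for some measurable $h$.*

*If $f$ is also real analytic on $R^p$, they are equivalent to the following.*

*(c) $\nabla f(z)\in S$ whenever $z\in S\in\mathcal S$.*

*The implication from (b) to (a) needs only $E|Z|<\infty$.*

**Remark 1.** The map $\rho$ depends only on the family. It takes the place of the Mahalanobis distance, and $h$ is an arbitrary density generator. The generic level sets of $\rho$ have dimension $p-r\ge p-K$. Statement (c) replaces the conditional expectation in (1.2) by a pointwise condition on the score that appears in Stein's Lemma.

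**Remark 2.** If (1.2) holds on a rich family that is not irreducible, (b) still holds for the map $\rho$ of any irreducible rich subfamily. Neither richness nor the tail condition can simply be dropped; see Examples 4 and 5.

### 3.2. Classification

**Theorem 2.** *(i) In Theorem 1, suppose that $r=K$ or $r\le2$. Then every density of the form (b) is isoparametric of rank $r$.*

*(ii) Let $f$ be isoparametric with respect to $\mathcal M$, with $E|Z|<\infty$. The normal spaces of $\mathcal M$ form an irreducible family that covers $R^p$, and (1.2) holds at each of them.*

*(iii) Assume (2.1), and let $K\le3$. The subspaces of dimension at most $K$ at which (1.2) holds form a rich family if and only if $f$ is isoparametric of rank at most $K$.*

The case $K=1$ is a form of Eaton's theorem. The case $K=2$ reads as follows.

**Corollary 1.** *Assume (2.1), and let $p\ge3$. Condition (1.2) holds on a rich family of planes if and only if $f$ has the form (2.2). If, in addition, $Z$ and $-Z$ have different distributions and $p\notin\{5,8,14,26\}$, then*

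$$f(z)=h(|z|^2,c^\tau z)$$

*for some vector $c$. This conclusion fails in each of the four excluded dimensions.*

### 3.3. How much ellipticity can be violated

We now fix the distribution and ask at how many subspaces (1.2) can hold. Let $R_\xi$ be the span of $\xi$ and all vectors $E\{m(\xi^\tau Z)Z\}$ with $m$ bounded. Put

$$q(S)=\max_{\xi\in S}\dim R_\xi-1 .$$

Suppose that (1.2) holds at $S$ and $K\ge2$. Then $q(S)$ depends only on the distribution of the reduced predictor $P_SZ$. It is zero exactly when that distribution is spherical in $S$. Otherwise it counts the directions in which simple covariances can deviate from an index in $S$.

Let $\mathcal L_{K,q}$ be the set of $K$-dimensional $S$ that satisfy (1.2) and have $q(S)\ge q$. Under (2.1) it is a semialgebraic subset of the Grassmann manifold, whose dimension is $K(p-K)$.

**Theorem 3.** *Assume (2.1), and let $1\le q<K<p$. Then*

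$$\dim\mathcal L_{K,q}\le(K-q)(p-K). \tag{3.1}$$

*Equality holds if and only if $q(R^p)=q$ and one of the following is true.*

*(i) $K\ge q+2$, and $f$ is generalized skew-elliptical with $q$ directions.*

*(ii) $K=q+1$, and $f$ is isoparametric of rank $K$.*

**Remark 3.** In case (i), the bound is attained by subspaces that contain $\mathrm{span}(C)$. This is the configuration of Corollary 2 in Guan, Xie and Zhu (2017). Here the skew-elliptical form is a conclusion rather than an assumption.

### 3.4. Second-order methods

Let $\phi_p$ be the standard normal density on $R^p$.

**Theorem 4.** *Assume (2.1). Let $\mathcal S$ be an irreducible rich family of $K$-dimensional subspaces, and let $V=\bigcap_{S\in\mathcal S}S$. Conditions (1.2) and (1.3) hold at every $S\in\mathcal S$ if and only if*

$$f(z)=\phi_p(z)\,w(P_Vz) \tag{3.2}$$

*almost everywhere, for some function $w$.*

Thus the generalized skew-normal densities (3.2) are the only ones admitted, for every $K$. If the members of the family share no direction, $Z$ is normal.

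### 3.5. Identification from one simple covariance

The next result needs no prior knowledge of which subspace contains the index.

**Corollary 2.** *Assume (2.1).*

*(i) Suppose that (a) of Theorem 1 holds and that $Y\perp\!\!\!\perp Z\mid\beta^\tau Z$. Let $b=E\{m(Y)Z\}$ with $m$ bounded. If $\dim H_b=r$, then $\beta\in H_b$.*

*(ii) Let $Z$ be standardized and $p\ge3$. Then $f$ has the form (2.2) if and only if there are a nonempty open set $O$ and planes $D(b)$, $b\in O$, with the following property: $\beta\in D(b)$ whenever $b=E\{m(\beta^\tau Z)Z\}\in O$ for a bounded $m$.*

In (i), one vector determines a sufficient reduction of dimension $r$, whatever the link and the generator. Suppose that $\mu$, $\Sigma$ and $\rho$ are known, and let $\hat b=n^{-1}\sum_i m(Y_i)Z_i$ come from a random sample. By the delta method, $H_{\hat b}$ is a root-$n$ consistent estimate of $H_b$.

## 4. Examples

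**Example 1** (Skewness inside the central subspace). Let $\mathcal S$ consist of all $K$-dimensional subspaces containing $V=\mathrm{span}(C)$, where $\dim V<K$. The members through $z$ intersect in $V+\mathrm{span}(z)$. Hence $\mathcal A$ consists of the polynomials invariant under the rotations that fix $V$ pointwise, and $\rho=(|z|^2,C^\tau z)$. Theorem 1 gives exactly (2.3).

For mixtures, the component locations count as skewness directions. The equal mixture of $N_p(a,I_p)$ and $N_p(-a,I_p)$ has density proportional to $\phi_p(z)\cosh(a^\tau z)$. It has the form (2.3) only if $a\in V$. Proportional dispersion matrices alone therefore do not validate the simple covariance.

**Example 2** (Matrix predictors). Let $Z$ be a symmetric $K\times K$ matrix, $K\ge2$, with the trace inner product. For each orthonormal basis, take the subspace of matrices that are diagonal in that basis. Then $\mathcal A$ is generated by $\mathrm{tr}(z),\dots,\mathrm{tr}(z^K)$.

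Under (2.1), linearity holds on this family exactly when $f$ depends only on the eigenvalues, as for a Wishart density with identity scale. Suppose that it does, and that $Y$ depends on $Z$ through $\mathrm{tr}(\beta Z)$. If $E\{m(Y)Z\}$ has distinct eigenvalues, Corollary 2 shows that its eigenvectors diagonalize $\beta$.

**Example 3** (The exceptional skew distributions). Let $p\in\{5,8,14,26\}$, let $F$ be Cartan's cubic, and let $\Phi$ be the standard normal distribution function. Then

$$f(z)=2\phi_p(z)\Phi\{F(z)\}$$

is an asymmetric density for which every direction lies in a plane satisfying (1.2). Its regular level sets on the unit sphere have three distinct principal curvatures. Those of $h(|z|^2,c^\tau z)$ have one, so $f$ is not of that form.

**Example 4** (Richness is needed). Suppose that $\mathcal S$ is not rich. Its union is a cone, so it lies in the zero set of a nonzero homogeneous polynomial $G$. Put

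$$N(\xi)=G(\xi)^3(1+\xi_1+\xi_2^2+\dots+\xi_p^p),\qquad f=\phi_p+\epsilon N(-\partial)\psi,$$

where $\psi$ is the density of $N_p(0,I_p/2)$. For small $\epsilon>0$, this is a density with moment generating function $e^{|\xi|^2/2}+\epsilon N(\xi)e^{|\xi|^2/4}$. As $N$ vanishes to third order on every $S\in\mathcal S$, both (1.2) and (1.3) hold on $\mathcal S$.

Any algebra containing $|\xi|^2$ and all the forms $E(\xi^\tau Z)^d$ contains $G^3$ and each $G^3\xi_i^i$. The gradients of these polynomials generically span $R^p$. By Lemma A.1 below, (1.2) holds on no rich family of proper subspaces. Hence $f$ is not of the form (b) for any family covered by Theorem 1.

**Example 5** (A tail condition is needed). Let $f_0$ be a spherical $t$ density with three degrees of freedom. Let $\chi\ne0$ be a smooth, real, even function supported in small balls around $\pm(1,0,\dots,0)^\tau$. Its inverse Fourier transform decays faster than any power. So adding a small multiple of $\chi$ to the characteristic function of $f_0$ gives a non-spherical density.

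Condition (1.2) holds at every $S$ that misses the support of $\chi$. These subspaces include a connected open set in the Grassmann manifold. That family is irreducible and rich, with $\rho=|z|^2$, so (a) holds and (b) fails.

## 5. Concluding Remarks

For light-tailed predictors, linearity on a rich family of $K$-dimensional subspaces makes the density a function of polynomials, at most $K$ of which are functionally independent. Elliptical and skew-elliptical distributions are the simplest instances. The level sets need not be the orbits of a group of rotations, since many Clifford quartics have inhomogeneous level sets (Ferus, Karcher and Münzner (1981)).

For $K\ge4$ and $3\le r<K$, Theorem 1 characterizes the densities, but we do not have a list of the possible maps $\rho$. Also, our results concern whether simple covariances lie in the central subspace. Whether they span it depends on the link, and is not addressed here.

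## Appendix: Proofs of Theorems and Corollaries

Write $M_d(\xi)=E(\xi^\tau Z)^d$ for $d\ge1$, and let $\Delta$ be the Laplacian.

**Lemma A.1.** *Assume (2.1).*

*(i) The linear space $\{E[m(\xi^\tau Z)Z]:m\text{ bounded}\}$ is the span of the vectors $\nabla M_d(\xi)$.*

*(ii) Condition (1.2) holds at $S$ if and only if $\nabla M_d(S)\subseteq S$ for all $d$. In particular, it is inherited by intersections of subspaces.*

**Proof.** A vector $v$ is orthogonal to the space in (i) exactly when $E\{v^\tau Z\exp(it\xi^\tau Z)\}=0$ for all real $t$. This function of $t$ is analytic in a strip. Its Taylor coefficients are nonzero multiples of $v^\tau\nabla M_d(\xi)$, which proves (i). Condition (1.2) says that the same function vanishes for all $\xi\in S$ and $v\perp S$. This proves (ii). ∎

For $k=2,3$, let $\mathcal A_k$ be the graded algebra of polynomials $F$ such that

$$F(x+v)=F(x)+O(|v|^k)\quad\text{as }v\to0\text{ in }S^\perp,\text{ whenever }x\in S\in\mathcal S. \tag{A.1}$$

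Thus $\mathcal A_2=\mathcal A$.

**Lemma A.2.** *If $\mathcal S$ is irreducible and rich, then $\Delta\mathcal A_k\subseteq\mathcal A_k$ for $k=2,3$.*

**Proof.** Define $H_z$ and $r$ as in Definition 2, with $\mathcal A_k$ in place of $\mathcal A$. If $r=0$, the algebra consists of constants, so assume $r\ge1$. Fix $F\in\mathcal A_k$, and put

$$T_t(z)=z+t\nabla F(z),\qquad J_t(z)=I_p+t\nabla^2F(z).$$

*Step 1: composition.* Differentiating the polynomial relation (A.1) in $x$ and in $v$ gives

$$P_ST_t(x+v)=T_t(x)+O(|v|^k),\qquad (I_p-P_S)T_t(x+v)=O(|v|).$$

Hence $G\circ T_t\in\mathcal A_k$ for all $G\in\mathcal A_k$ and all $t$. The composition is a polynomial in $t$, so $\partial_t(G\circ T_t)\in\mathcal A_k$ too. Taking $t=0$ shows that $\mathcal A_k$ is closed under $(F,G)\mapsto\nabla F^\tau\nabla G$.

Choose $G_1,\dots,G_r\in\mathcal A_k$ whose gradients are independent at some point. Their Gram determinant $\delta$ is a nonzero member of $\mathcal A_k$. On $U=\{\delta\ne0\}$, these gradients form a basis of $H_z$.

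*Step 2: a membership test.* We claim that a polynomial $G$ belongs to $\mathcal A_k$ if $\nabla G(z)\in H_z$ on $U$.

Near each point of $U$, such a $G$ is a smooth function of $(G_1,\dots,G_r)$. So (A.1) holds for $G$ at every $x\in S\cap U$. Fix $y,w\in R^p$ and $1\le j<k$, and consider the polynomial in $P_S$

$$e(S)=\frac{d^j}{ds^j}\,G\{P_Sy+s(I_p-P_S)w\}\Big|_{s=0}.$$

By richness, some member of $\mathcal S$ contains a point $y_0\in U$. If $S\in\mathcal S$ and $\delta(P_Sy_0)\ne0$, then $S\cap U$ is dense in $S$, and so $e(S)=0$. Thus $\delta(P_Sy_0)e(S)$ vanishes on $\mathcal S$, while its first factor does not vanish identically. Irreducibility gives $e=0$ on $\mathcal S$, which proves the claim.

*Step 3: a linear dependence.* For all $z$ and $t$,

$$\nabla F(z),\ \nabla G_1(T_tz),\ \dots,\ \nabla G_r(T_tz)\quad\text{are linearly dependent.} \tag{A.2}$$

Indeed, $J_t(z)$ maps these $r+1$ vectors to the gradients at $z$ of $F+t|\nabla F|^2/2$ and of the $G_i\circ T_t$. By Step 1, the images lie in $H_z$, which has dimension at most $r$. This proves (A.2) whenever $J_t(z)$ is invertible. The finitely many remaining values of $t$ follow by continuity.

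*Step 4: invertibility.* Let $\delta_t\in\mathcal A_k$ be the Gram determinant of the vectors

$$\nabla(G_i\circ T_t)(z)=J_t(z)\nabla G_i(T_tz),\qquad i=1,\dots,r. \tag{A.3}$$

We show that $J_t(z)$ is invertible if $\delta_t(z)\ne0$.

Let $J_t(z)v=0$. Since $J_t(z)$ is symmetric, $v$ is orthogonal to the vectors (A.3), and these span $H_z$. So every member of $\mathcal A_k$ has zero derivative along $v$ at $z$.

For $y$ near $z$, the vectors $\nabla G_i(T_ty)$ are independent. By (A.2),

$$\nabla F(y)=\sum_i a_i(y)\nabla G_i(T_ty). \tag{A.4}$$

Taking inner products with $\nabla G_j(T_ty)$ gives

$$\sum_i a_i\,\{(\nabla G_i^\tau\nabla G_j)\circ T_t\}=\partial_t(G_j\circ T_t),\qquad j=1,\dots,r.$$

By Step 1 and Cramer's rule, each $a_i$ is a ratio of members of $\mathcal A_k$, with a denominator that is nonzero at $z$. Its derivative along $v$ at $z$ is therefore zero. Differentiating (A.4) along $v$ now yields

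$$\nabla^2F(z)v=\sum_i a_i(z)\nabla^2G_i(T_tz)J_t(z)v=0.$$

Hence $v=J_t(z)v=0$.

*Step 5: constant eigenvalues.* Consider a smooth curve in $U$ along which $G_1,\dots,G_r$ are constant. Its velocity is orthogonal to $H_z$, so every member of $\mathcal A_k$ is constant along it. In particular, the polynomial $t\mapsto\delta_t(z)$ is the same at all points of the curve. It is nonzero because $\delta_0=\delta$.

The eigenvalues of $\nabla^2F(z)$ are real. By Step 4, if $\lambda$ is a nonzero eigenvalue, then $-1/\lambda$ is a root of this polynomial. So the eigenvalues stay in a fixed finite set, and by continuity they are constant along the curve. Their sum $\Delta F$ is constant as well.

Every vector in $H_z^\perp$, for $z\in U$, is the velocity of such a curve. Therefore $\nabla\Delta F(z)\in H_z$ on $U$, and Step 2 gives $\Delta F\in\mathcal A_k$. ∎

**Proof of Theorem 1.** Let $\sigma$ be the uniform distribution on the unit sphere. Let $\mathcal H_n$ be the space of harmonic homogeneous polynomials of degree $n$. Write $\mathcal N_n$ for the orthogonal complement of $\mathcal A\cap\mathcal H_n$ in $\mathcal H_n$, with respect to $L^2(\sigma)$.

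On forms of degree $d$, the operator $|z|^2\Delta$ has the eigenspaces $|z|^{2j}\mathcal H_{d-2j}$, with distinct eigenvalues. It preserves $\mathcal A$ by Lemma A.2. Also, for $u\in\mathcal H_n$, the polynomial $\Delta^j(|z|^{2j}u)$ is a nonzero multiple of $u$. Hence

$$\mathcal A=\bigoplus_{j,n}|z|^{2j}(\mathcal A\cap\mathcal H_n). \tag{A.5}$$

In particular, a form belongs to $\mathcal A$ if and only if it is orthogonal to every $\mathcal N_n$.

*Finite generation.* Let $\Pi$ be conditional expectation under $\sigma$, given all the functions in $\mathcal A$. These form an algebra of bounded functions on the sphere that contains the constants. By the monotone class theorem, $\Pi$ is the orthogonal projection onto their closure in $L^2(\sigma)$. By (A.5), it fixes $\mathcal A\cap\mathcal H_n$ and annihilates $\mathcal N_n$.

It therefore extends by homogeneity to a degree-preserving projection of all polynomials onto $\mathcal A$, with $\Pi(FG)=F\,\Pi G$ for $F\in\mathcal A$.

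Consider the polynomial ideal generated by the forms of positive degree in $\mathcal A$. Finitely many of these forms generate it, say $\rho_1=|z|^2,\rho_2,\dots,\rho_s$. A form $F\in\mathcal A$ of positive degree can be written as $\sum_i\rho_iF_i$, with $F_i$ of lower degree. Then $F=\sum_i\rho_i\Pi F_i$. Induction on the degree shows that the $\rho_i$ generate $\mathcal A$. Their Jacobian has rank at most $r\le K$.

*Reformulation of (a).* By Lemma A.1 and (A.5), (a) holds exactly when every $M_d$ is orthogonal to every $\mathcal N_n$. For $u\in\mathcal H_n$, the Funk–Hecke formula gives

$$\int M_d\,u\,d\sigma=c_{d,n}E\{|Z|^{d-n}u(Z)\},\qquad c_{d,n}>0,$$

when $d-n$ is even and nonnegative. The integral is zero otherwise. So (a) is equivalent to $E\{|Z|^{2j}u(Z)\}=0$ for all $j\ge0$, all $n$ and all $u\in\mathcal N_n$.

By (2.1), the function $t\mapsto E\{\cos(t|Z|)u(Z)\}$ is analytic in a strip. Uniqueness of cosine transforms shows that (a) is equivalent to

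$$\int f(t\theta)u(\theta)\,d\sigma(\theta)=0\quad\text{for almost all }t>0,\text{ for every }n\text{ and }u\in\mathcal N_n. \tag{A.6}$$

*Equivalence with (b).* Let $W\sim N_p(0,I_p)$ and $\ell=f/\phi_p$, and put $\bar\ell(W)=E\{\ell(W)\mid\rho(W)\}$. Knowing $\rho(W)$ is the same as knowing $|W|$ and $\rho(W/|W|)$. The radius and direction of $W$ are independent. Hence, for $u\in\mathcal H_n$ and continuous $a$ with compact support in $(0,\infty)$,

$$E\{a(|W|)u(W)\mid\rho(W)\}=a(|W|)\,\Pi u(W).$$

It follows that

$$E\{(\ell-\bar\ell)(W)\,a(|W|)u(W)\}=E\{a(|Z|)(u-\Pi u)(Z)\}.$$

The products $a(|z|)u(z)$ span a dense subspace of $C_0(R^p\setminus\{0\})$. So (A.6) holds if and only if $\ell=\bar\ell$ almost everywhere. Since $\phi_p$ is a function of $\rho_1$, this is (b).

*Equivalence with (c).* If $f$ is real analytic, the integral in (A.6) is analytic in $t$. It vanishes for all the stated $u$ exactly when every homogeneous Taylor term of $f$ at zero belongs to $\mathcal A$. This says that $(I_p-P_S)\nabla f$ vanishes near zero in each $S$. By analyticity, that is (c).

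Finally, assume (b) and only $E|Z|<\infty$. The conditional density given $|Z|\le t$ satisfies (b) and (2.1), and hence (a). Letting $t\to\infty$ proves (a) for $Z$. ∎

**Proof of Theorem 2.** (i) In the proof of Lemma A.2 with $k=2$, choose the $G_i$ homogeneous, with $G_1=|z|^2$. We first show that

$$\nabla^2G_i(z)H_z\subseteq H_z\qquad(z\in U). \tag{A.7}$$

This is clear for $i=1$. If $r=2$, it follows for $i=2$ from Euler's identity and $2\nabla^2G_2\nabla G_2=\nabla|\nabla G_2|^2$.

If $r=K$, differentiate $\nabla G_i(S)\subseteq S$ along $S$. For $z\in S$, this shows that the $K+1$ vectors $\nabla^2G_i\nabla G_j,\nabla G_1,\dots,\nabla G_K$ all lie in $S$. By richness, their Gram determinant vanishes everywhere, which gives (A.7).

Let $\mathcal M$ be a connected component of a level set of $(G_1,\dots,G_r)$ in $U$. It lies in a sphere, has codimension $r$, and has normal spaces $H_z$. It is compact, because $\delta$ is a nonzero constant on it.

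By (A.7) and symmetry, $\nabla^2G_i$ preserves the tangent spaces. So the fields $\nabla G_i$ are parallel, and every parallel field is $\nabla F$ for a constant linear combination $F$ of the $G_i$. Its shape operator is a restriction of $-\nabla^2F$, whose eigenvalues are constant on $\mathcal M$ by Step 5. Thus $\mathcal M$ is isoparametric.

The parallel sets are the images of $\mathcal M$ under the maps $T_1(z)=z+\nabla F(z)$. Each $\rho_i\circ T_1$ belongs to $\mathcal A$, and so is constant on $\mathcal M$. Hence $\rho$ is constant on each level set of $\pi$, and $h\circ\rho$ is a function of $\pi$.

(ii) The normal space $S_x$ at $x\in\mathcal M$ contains $x$. Every point of $R^p$ lies in the normal space at a nearest point of $\mathcal M$, so these spaces cover $R^p$. They form an irreducible family because $\mathcal M$ is connected and analytic.

For a parallel field $\nu$, the function $\pi\{x+\nu(x)\}$ is constant on $\mathcal M$. Fix $x$. For a dense set of values $\nu(x)\in S_x$, the differential of $x\mapsto x+\nu(x)$ maps the tangent space onto itself. For these values, $\nabla\pi_i\{x+\nu(x)\}\in S_x$. By continuity, $\nabla\pi_i(S_x)\subseteq S_x$. So each $\pi_i$ is adapted to the family, and Theorem 1 gives (1.2).

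(iii) Sufficiency follows from (ii). For necessity, pass to an irreducible rich subfamily, whose members have some dimension $K'\le K\le3$. Either $r\le2$ or $r=K'=3$. Now apply Theorem 1 and (i). ∎

**Proof of Corollary 1.** A spherical density satisfies (1.2) at every plane. The first statement therefore follows from Theorem 2 and cases (1) and (2) of Section 2.

If $F$ in (2.2) has even degree, then $Z$ and $-Z$ have the same distribution. The only odd degrees are 1 and 3, and degree 3 occurs only in the four listed dimensions. Example 3 gives the exceptions. ∎

**Proof of Theorem 3.** By Lemma A.1, the $K$-dimensional subspaces satisfying (1.2) form a real algebraic set. Also, $R_\xi$ is spanned by $\xi$ and the $\nabla M_d(\xi)$. Hence

$$\mathcal I=\{(S,\xi):S\in\mathcal L_{K,q},\ \xi\in S,\ \dim R_\xi\ge q+1\}$$

is semialgebraic, and we may assume that it is nonempty. We use the fiber dimension formula for semialgebraic maps (Bochnak, Coste and Roy (1998)).

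The fiber over each $S\in\mathcal L_{K,q}$ is open in $S$, so $\dim\mathcal I=\dim\mathcal L_{K,q}+K$. If $(S,\xi)\in\mathcal I$, then $S\supseteq R_\xi$. So the fiber over $\xi$ has dimension at most $(K-\dim R_\xi)(p-K)$. Therefore

$$\dim\mathcal L_{K,q}+K\le p+(K-q-1)(p-K),$$

which is (3.1).

Suppose that equality holds. Then there is a nonempty open set $O$ on which $\dim R_\xi=q+1$ and the fiber has dimension $(K-q-1)(p-K)$. The maximum of $\dim R_\xi$ is attained on a dense set, so $q(R^p)=q$.

For $\xi\in O$, the $K$-dimensional subspaces containing $R_\xi$ form a connected analytic manifold. An algebraic subset of full dimension is the whole manifold. Thus all these subspaces satisfy (1.2).

If $K=q+1$, the subspaces $R_\xi$, $\xi\in O$, form a rich family. For an irreducible rich subfamily, we have $R_\xi\subseteq H_\xi$, and so $r=K$. Theorems 1 and 2 give (ii).

Now let $K\ge q+2$. For $\xi\in O$ and any $\eta$, the space $R_\xi+\mathrm{span}(\eta)$ is an intersection of $K$-dimensional subspaces containing $R_\xi$. It therefore satisfies (1.2), and

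$$R_\eta\subseteq R_\xi+\mathrm{span}(\eta). \tag{A.8}$$

Choose $\xi_1,\xi_2\in O$ with $\xi_2\notin R_{\xi_1}$. By (A.8), the sum $R_{\xi_1}+R_{\xi_2}$ has dimension $q+2<p$, and $V=R_{\xi_1}\cap R_{\xi_2}$ has dimension $q$. For $\eta$ outside the sum, applying (A.8) twice gives $R_\eta\subseteq V+\mathrm{span}(\eta)$.

Each $M_d$ is thus invariant under the rotations that fix $V$ pointwise. By (2.1), so is the distribution of $Z$. This gives (2.3) with $\mathrm{span}(C)=V$.

Conversely, let $q(R^p)=q$. The set $O'=\{\xi:\dim R_\xi=q+1\}$ is open and dense. In case (i), every $S\supseteq\mathrm{span}(C)$ satisfies (1.2), because $2P_S-I_p$ preserves $f$. Those that meet $O'$ form a nonempty open subset of a manifold of dimension $(K-q)(p-K)$.

In case (ii), Theorem 2(ii) shows that $\mathcal I$ projects onto $O'$. Hence $\dim\mathcal L_{K,q}\ge p-K$. Equality holds in both cases. ∎

**Proof of Theorem 4.** Under (3.2), $Z-P_VZ$ is standard normal in $V^\perp$ and independent of $P_VZ$. Both conditions then hold at every $S\supseteq V$.

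Conversely, let $\Psi(\xi)=E\exp(\xi^\tau Z)$ near zero. For $x\in S$ and $v\perp S$, conditions (1.2) and (1.3) give

$$\Psi(x+v)=\Psi(x)(1+|v|^2/2)+O(|v|^3).$$

So the homogeneous Taylor terms of $e^{-|\xi|^2/2}\Psi(\xi)$ belong to $\mathcal A_3$.

Let $\Gamma_j(F,G)=\sum_{i_1,\dots,i_j}(\partial_{i_1}\cdots\partial_{i_j}F)(\partial_{i_1}\cdots\partial_{i_j}G)$, with $\Gamma_0(F,G)=FG$. Then

$$2\Gamma_{j+1}(F,G)=\Delta\Gamma_j(F,G)-\Gamma_j(\Delta F,G)-\Gamma_j(F,\Delta G).$$

By Lemma A.2 and induction, $\mathcal A_3$ is closed under every $\Gamma_j$.

Let $F\in\mathcal A_3$ be homogeneous of degree $d\ge1$. Then $\Gamma_{d-1}(F,F)$ is a quadratic form in $\mathcal A_3$. By (A.1) at $x=0$, it vanishes at every $v\in S^\perp$. It is a sum of squares, so each linear form $\partial_{i_1}\cdots\partial_{i_{d-1}}F$ vanishes at $v$. Equivalently, the polynomial $v^\tau\nabla F$ is zero.

The spaces $S^\perp$ span $V^\perp$, so $F(\xi)=F(P_V\xi)$. Consequently, near zero,

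$$\Psi(\xi)=\Psi(P_V\xi)\exp(|\xi-P_V\xi|^2/2),$$

which gives (3.2). ∎

**Proof of Corollary 2.** (i) By Lemma A.1, $b\in H_\beta$. Also $\beta\in H_\beta$, so $b=\beta+\nabla F(\beta)$ for some $F\in\mathcal A$. Choose $G_1,\dots,G_r$ with independent gradients at $b$. Then (A.2), with $z=\beta$ and $t=1$, gives $b-\beta\in H_b$. Since $b\in H_b$, we have $\beta\in H_b$.

(ii) If $f$ has the form (2.2), apply Theorem 2(ii) and part (i). Take $O=\{b:\dim H_b=r\}$, and let $D(b)$ be a plane containing $H_b$.

For the converse, standardization gives $\nabla M_2(\beta)=2\beta$. By Lemma A.1, every vector in $R_\beta$ is then of the form $E\{m(\beta^\tau Z)Z\}$. In particular, $b\in D(b)$ for $b\in O$.

For almost every $b\in O$, each $d$ satisfies one of two alternatives. Either $\nabla M_d(\xi)$ is parallel to $\xi$ for all $\xi$, or $\nabla M_d(b)$ is not parallel to $b$. In the first case, $\nabla M_d$ preserves $D(b)$.

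In the second case, the implicit function theorem gives a curve $\beta(t)$ with

$$\beta(t)+t\nabla M_d\{\beta(t)\}=b,\qquad \beta(0)=b,\quad\beta'(0)=-\nabla M_d(b).$$

Since $b\in R_{\beta(t)}$, we have $\beta(t)\in D(b)$, and hence $\nabla M_d\{\beta(t)\}\in D(b)$. The multiples of the points $\beta(t)$ fill an open subset of this plane. As $\nabla M_d$ is a homogeneous polynomial map, it preserves $D(b)$.

Thus (1.2) holds at $D(b)$ for almost every $b\in O$. These planes form a rich family, and Corollary 1 applies. ∎
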